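\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\fs}{\mathfrak s}
\newcommand{\bi}{\mathbf i}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{On the rigidity of the \v Cech filtration order for dependent data}
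\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order in which simplices enter the \v Cech filtration of a generic point cloud survives small perturbations. We ask the converse question: how different can two clouds with the same order be? For $r$ random, possibly dependent points in a convex body of $\R^d$, $d\ge2$, the largest possible displacement of a point, modulo similarities, is
$r^{-(2d+1)}\exp\big((1+o_\p(1))\sqrt{2\log3\,\log r}\big)$.
In root mean square it has exact order $r^{-(2d+1)}$, while the stability radius has exact order $r^{-(2d+2)}$. With high probability, every cloud with the same order is reached, up to similarity, by a straight-line motion that preserves the order. The number of \v Cech orders is $r^{(2d+1)dr}e^{O(r)}$. We prove corresponding results for every skeleton of dimension at least two.
\end{abstract}

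\section{Introduction}
We determine how much of a point cloud can be read off from its \v Cech filtration once all filtration times are discarded and only their order is kept. Little background in topological data analysis is needed, and we define all objects that we use.

The paper has three parts. The first concerns the set of all clouds with a given order. Let $M\subset\R^d$ be compact and convex with nonempty interior. For $x=(x_1,\dots,x_r)$ and $\emptyset\ne J\subseteq[r]$, the \v Cech filtration time $\phi[J](x)$ is the radius of the smallest ball containing $x_J=(x_j:j\in J)$. Fix $2\le q\le d$. The \emph{cell} of $x$ for the $q$-skeleton is
\begin{align*}
\cC(x)=\big\{y\in(\R^d)^r:\ &\sgn(\phi[I](y)-\phi[J](y))=\sgn(\phi[I](x)-\phi[J](x))\\
&\text{whenever }|I|,|J|\le q+1\big\}.
\end{align*}
By Helly's theorem, the case $q=d$ prescribes the order of the entire filtration. Write $|v|_\infty=\max_i\|v_i\|$ and $|v|_2=(r^{-1}\sum_i\|v_i\|^2)^{1/2}$. Krebs and Rademacher \cite{KR}, building on Chazal and Divol \cite{CD}, study the inner radius
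\[
\rho(x)=\sup\{t\ge0: x+v\in\cC(x)\text{ whenever }|v|_\infty\le t\}.
\]
For $q=d$ they bound the volume of $\{x\in M^r:\rho(x)\le t\}$ by $Cr^{2d+2}t$. We study the outer radii
\[
\sigma_p(x)=\sup_{y\in\cC(x)}\ \inf_S\ |Sy-x|_p,\qquad p\in\{2,\infty\},
\]
where $S$ runs through the similarities of $\R^d$. Thus $\sigma_p(x)$ is the error of the worst reconstruction of $x$ that agrees with the order. For a random cloud $X$ we obtain
\begin{equation}\label{E:Main}
\begin{gathered}
\rho(X)\asymp_\p r^{-(2q+2)},\qquad \sigma_2(X)\asymp_\p r^{-(2q+1)},\\
\sigma_\infty(X)=r^{-(2q+1)}\exp\Big((1+o_\p(1))\sqrt{2\log3\,\log r}\Big).
\end{gathered}
\end{equation}
Each further dimension of the skeleton improves the accuracy by a factor $r^2$. In particular, the full \v Cech order becomes more accurate as $d$ grows. We only assume bounds on conditional densities, so the points need be neither independent nor stationary.

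In the second part we show that the cell of a random cloud is star-shaped modulo similarities. In the third part we count the cells, up to a factor $e^{O(r)}$.

\medskip
The closest earlier work concerns the ranking of the pairwise distances, that is, the order of the edges alone. Recovering points from this ranking is called ordinal embedding. Kleindessner and von Luxburg \cite{KvL} proved consistency, and Arias-Castro \cite{AC} obtained the rate $(\log r/r)^{1/d}$ for random points; see \cite{CAC} for a recent account. This is the best bound on $\sigma_\infty$ that we can extract from the literature, and we use it as a starting point. Ellenberg and Jain \cite{EJ} asked whether the solution sets for triplet comparisons are round or pointy. They also obtained lower bounds by moving points that take part in no near-tie, as we do for $\sigma_2$. In their language, \eqref{E:Main} says that \v Cech cells are pointy: $\sigma_\infty/\sigma_2$ exceeds every power of $\log r$. We know of no earlier study of what the order of the higher-dimensional simplices determines. Inverse problems for \v Cech persistence, as in Beers et al.\ \cite{BHLLT}, start from numerical barcodes.

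Our upper bound borrows two ideas. Passing to random subsamples in order to shorten a union bound is taken from Conlon and Gowers \cite{CG}, who prove a related rigidity statement for Freiman homomorphisms on sparse random sets. Estimating sums of thin shells through their pairwise intersections is modelled on the $L^2$ argument of C\'ordoba \cite{Cor}.

\medskip
We use the following conventions. The Euclidean norm is $\|\cdot\|$, Lebesgue measure in any dimension is $\lambda$, and $M^\circ$ is the interior of $M$. Positive constants $c,C$ may change from line to line and never depend on $r$. An event holds w.h.p.\ if its probability tends to one as $r\to\infty$. We write $Y_r\asymp_\p a_r$ if both $Y_r/a_r$ and $a_r/Y_r$ are $O_\p(1)$. The space $\fs$ of infinitesimal similarities consists of the fields $\xi(x)=ax+Bx+b$ with $a\in\R$, $B^T=-B$ and $b\in\R^d$.

Section~\ref{S:Size} contains the model and the results on the three radii. Section~\ref{S:Def} treats deformations and the number of orders. The remaining proofs are in Section~\ref{S:Proofs}, and the published results that they use are stated in the appendix.

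\section{The size of a cell for dependent point clouds}\label{S:Size}
For each $r$ let $X=(X_1,\dots,X_r)$ be a random element of $M^r$ with a joint density. The following assumption is in force throughout.

\begin{assumption}\label{A}
There is a constant $C_0$, independent of $r$, such that for every $i$ the conditional density of $X_i$ given all other points lies in $[1/C_0,C_0]$ on $M$.
\end{assumption}

\begin{example}[Delay embeddings with breaks]
Let $(Y_t)$ be an $M$-valued Markov chain whose initial density and transition densities lie in $[1/C,C]$. The window $(Y_t,\dots,Y_{t-r+1})$ satisfies Assumption~\ref{A} with $C_0=C^3$. The transition densities may depend on time, so the window may contain any number of structural breaks. Independent samples are a special case. We do not cover all the Bernoulli shifts of \cite{KR}, whose densities need not be bounded below.
\end{example}

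\begin{theorem}[Inner and mean square radius]\label{T:L2}
We have $\rho(X)\asymp_\p r^{-(2q+2)}$ and $\sigma_2(X)\asymp_\p r^{-(2q+1)}$.
\end{theorem}

So the power $r^{2d+2}$ in the stability bound of \cite{KR} cannot be lowered. Our main result shows that individual points can move much further than the mean square radius suggests.

\begin{theorem}[Outer radius]\label{T:Sup}
As $r\to\infty$,
\[
\frac{\log\big(r^{2q+1}\sigma_\infty(X)\big)}{\sqrt{\log r}}\longrightarrow\sqrt{2\log3}\qquad\text{in probability.}
\]
\end{theorem}

\begin{remark}[Origin of the constant]
The limit does not depend on $d$, $q$, $M$ or the law of $X$. Informally, the reason is as follows. A point moved by $tr^{-(2q+1)}$ upsets about $t$ comparisons. In a comparison of two disjoint simplices, the partial gradients have total length $2$ and each has length at most $1/2$. Hence the other points involved can restore the comparison by moving at most a third as far, and thin simplices force them to move almost that far. Each of these points upsets about $t/3$ new comparisons, and so on. The cascade uses about $\prod_jt3^{-j}\approx\exp(\log^2t/(2\log3))$ points, and there are only $r$ of them.
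\end{remark}

\begin{remark}[Persistence diagrams]
Every $\phi[J]$ is $1$-Lipschitz for $|\cdot|_\infty$. Hence the order on the $q$-skeleton determines the filtration times of \emph{all} simplices, up to a common factor, with error $r^{-(2q+1)+o_\p(1)}$. By stability of persistence, the same bound holds for the diagrams of all degrees in the bottleneck distance. The order of edges and triangles already gives $r^{-5+o_\p(1)}$ in any dimension.
\end{remark}

\section{Deformations and the number of orders}\label{S:Def}
Cells are defined by nonconvex conditions. For the analogous cells of order types, Mn\"ev \cite{Mn} showed that essentially any topology can occur. The \v Cech cell of a random cloud is much simpler.

\begin{theorem}[Straight-line deformations]\label{T:Iso}
W.h.p.\ every $y\in\cC(X)$ has a similar copy $y'$ such that $(1-\vartheta)X+\vartheta y'\in\cC(X)$ for all $\vartheta\in[0,1]$.
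\end{theorem}

In particular, $\cC(X)$ is connected modulo similarities. Theorem~\ref{T:L2} also has a nonrandom consequence. Its upper half is the sign pattern argument that Goodman and Pollack \cite{GP} used for order types.

\begin{cor}\label{C:Count}
The number of distinct cells in $(\R^d)^r$ is $r^{(2q+1)dr}e^{O(r)}$.
\end{cor}
\begin{proof}
Each comparison is a semialgebraic condition on at most $2q+2$ points. So the cell is determined by the signs of $O(r^{2q+2})$ polynomials of bounded degree in $dr$ variables, and Theorem~\ref{X:SA}(c) gives the upper bound.

For the lower bound let the points be independent and uniform, and put $h=r^{-(2q+1)}$. Let $G$ be the set of $x\in M^r$ with $\sigma_2(x)<Ch$ and empirical standard deviation at least $c$. For suitable constants and large $r$, we have $\p(X\in G)\ge1/2$. Fix $x\in G$. Each $x'\in G\cap\cC(x)$ satisfies $|Sx-x'|_2<Ch$ for a similarity $S$ with bounded coefficients. Taking an $h$-net of such similarities, we cover $G\cap\cC(x)$ by $h^{-C}$ balls of $|\cdot|_2$-radius $Ch$. Each has volume at most $(Ch)^{dr}$. Thus $G$ meets at least $(c/h)^{dr}$ cells.
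\end{proof}

\section{Technical details}\label{S:Proofs}
Throughout we put
\[
s=q+1,\qquad k=2s\ge6,\qquad h=r^{1-k},\qquad\delta=h\exp(2\sqrt{\log r}),
\]
and write $R(x_J)=\phi[J](x)$. We split $[r]$ into two halves of nearly equal size, and $(\Lambda,\Lambda')$ denotes these halves in either order. Revealing the points one at a time, we obtain three consequences of Assumption~\ref{A}.
\begin{itemize}
\item[(D1)] Given any set of points, any $m$ other points have joint density at most $C_0^m$.
\item[(D2)] Let $U\subseteq\R^d$ depend only on $X_{\Lambda'}$, and let $Y=\#\{i\in\Lambda:X_i\in U\}$. Then $\E[e^Y\mid X_{\Lambda'}]\le\exp(2C_0r\lambda(U))$, so $\p(Y\ge2C_0r\lambda(U)+u)\le e^{-u}$.
\item[(D3)] Unconditionally, or given one of the points, the other points can be realised so that $X_j=U_j$ whenever $\kappa_j=1$. Here the $U_j$ are uniform on $M$, the $\kappa_j$ are Bernoulli with mean $\lambda(M)/C_0$, and all are independent. We call $\{U_j:\kappa_j=1\}$ the \emph{thinned sample}.
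\end{itemize}

\subsection{The geometry of ties}
The function $R$ is convex, semialgebraic and $1$-Lipschitz for $|\cdot|_\infty$. Call a tuple of at least two points \emph{critical} if it is affinely independent and the barycentric coordinates $\beta_a$ of its circumcentre $z$ are positive. Critical tuples form an open set, on which $R$ is the circumradius and is smooth. Differentiating $\|x_a-z\|^2=R^2$ and summing with weights $\beta_a$ gives
\begin{equation}\label{E:Grad}
\nabla_aR=\beta_a\frac{x_a-z}{R},\qquad\sum_a\nabla_aR=0,\qquad\sum_a\|\nabla_aR\|=1,\qquad0<\|\nabla_aR\|\le\frac12.
\end{equation}
A \emph{needle} consists of an apex $x$ and a regular $(q-1)$-simplex with centre $p$ and circumradius $\epsilon<\|x-p\|$, placed orthogonally to $x-p$. It is critical. The gradient at its apex is parallel to $x-p$ and has length $\frac12-\epsilon^2/(2\|x-p\|^2)$.

Let $\cU\subset(\R^d)^k$ be the set of pairs of critical $s$-tuples, and put
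\[
H(x)=R(x_1,\dots,x_s)-R(x_{s+1},\dots,x_k),\qquad\Sigma_0=\{x\in\cU:H(x)=0\}.
\]
A \emph{wall} is an unordered pair of disjoint $s$-sets $I,J\subset[r]$ with $X_I,X_J$ critical. Its \emph{gap} is $|R(X_I)-R(X_J)|$. A noncritical $s$-tuple has the same radius as one of its proper subtuples. Consequently,
\begin{equation}\label{E:Red}
\begin{minipage}{0.85\textwidth}
$y\in\cC(X)$ if and only if $y$ preserves the comparison at every wall and all comparisons that involve at most $k-1$ points.
\end{minipage}
\end{equation}
For $m\in\{k-1,k\}$, fix a square-free polynomial $P_m\ne0$ such that the order of $m$ points is locally constant off its zero set. An $m$-tuple $\bi$ of distinct indices is \emph{$t$-fragile} if $X_\bi$ is within $|\cdot|_\infty$-distance $t$ of this zero set. By (D1) and Theorem~\ref{X:SA}(a),
\begin{equation}\label{E:Frag}
\p(\bi\text{ is $t$-fragile})\le Ct.
\end{equation}

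\begin{lemma}\label{L:Small}
Let $0<\tau\le1$. Fix all but $f\ge1$ entries of $x\in M^k$ and let the others range over $M$.
\begin{itemize}
\item[(a)] The set where $x\in\cU$ and $|H(x)|\le\tau$ has measure at most $C\tau^{1/2}$ if $f=1$, at most $C\tau^{2/3}$ if $f=2$, and at most $C\tau$ if $f\ge3$.
\item[(b)] Let $H',\cU'$ be defined by a different partition of $[k]$ into two $s$-sets, and let $f=k-1$. The set where $x\in\cU\cap\cU'$ and $|H|,|H'|\le\tau$ has measure at most $C\tau^{1+\theta}$, for a constant $\theta>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Consider a single critical $s$-tuple with $m\in\{1,2\}$ free vertices. (For $m=1$ compare \cite{DP,KR}.) Let the fixed vertices have affine hull $F$, circumcentre $z_0$ and circumradius $R_0$.

First restrict the free vertices to a $q$-flat containing $F$. The circumcentre is then $z_0+w$, where $w$ lies in an $m$-dimensional space orthogonal to $F$, and $R^2=R_0^2+\|w\|^2$. The free vertices are $z_0+w+Ru_l$ with $u_l\in\mathbb S^{q-1}$. This parametrisation by $(w,u_1,\dots,u_m)$ is a map between manifolds of dimension $mq$, with bounded Lipschitz constant on $\{R\le\diam M\}$. Hence the image of Lebesgue measure under $R$ has, at $a\le\diam M$, a density of at most
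\begin{equation}\label{E:Dens}
C(a-R_0)^{-1/2}\mathbf 1\{a>R_0\}\quad\text{if }m=1,\qquad C\quad\text{if }m=2.
\end{equation}
For $q<d$ apply the linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW} in the orthogonal complement of $F$. It writes Lebesgue measure for the free vertices as an average over the $q$-flats containing $F$. The weight is a constant times the $(d-q)$th power of a bounded volume. So \eqref{E:Dens} holds without the restriction.

This settles $f=1$. It also settles all cases in which one simplex has two free vertices, including $f\ge3$. If each simplex has one free vertex, both densities are bounded in $L^{3/2}$. By Young's inequality the density of $H$ is bounded in $L^3$, and H\"older's inequality gives $C\tau^{2/3}$.

(b) Denote the partitions by $\{I,J\}$ and $\{I',J'\}$. We first show that $H'$ cannot vanish on a nonempty open subset of $\Sigma_0\cap\cU'$. On such a subset $\nabla H'$ is a multiple of $\nabla H$, and $\nabla H'=\pm\nabla H$ by \eqref{E:Grad}. Translating $x_J$ by a small $w$ preserves $\Sigma_0$ and $\nabla H$. It therefore preserves the unit vectors $n_a$ from the circumcentre of $x_{I'}$ to its vertices. Take $a\in I\cap I'$ and $b\in J\cap I'$. Then $x_b+w-x_a\in\R(n_b-n_a)$ for all small $w$, which is impossible because $d\ge2$.

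Moreover, $\partial\cU'$ is a null set in $\Sigma_0$. Indeed, no partial gradient of $H$ vanishes, so the projections of $\Sigma_0$ to $x_{I'}$ and to $x_{J'}$ are submersions.

For $x\in\cU$ let $\tilde x\in\Sigma_0$ arise by rescaling $x_J$ about its first vertex to radius $R(x_I)$. The function $G(x)=|H'(\tilde x)|+\operatorname{dist}(\tilde x,\cU')$ is semialgebraic and does not depend on the scale of $x_J$. By the above it is positive almost everywhere. On the set in question $|x-\tilde x|_\infty\le2\tau$, and so $G\le C\tau$. Integrating out the scale of $x_J$ gives a factor $C\tau$, and Theorem~\ref{X:SA}(b) gives a factor $C\tau^\theta$. This proves the bound when all $k$ points range over a bounded set. Translation invariance lets us fix one point.
\end{proof}

For $\tau=hr^{o(1)}$, part (a), (D1) and $k\ge6$ yield the following estimate for a given $k$-set:
\begin{equation}\label{E:Gain}
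\begin{gathered}
r^f\,\p(\text{it carries a wall with gap}\le\tau\mid\text{all points except $f$ of its own})\le r^{-1+o(1)}\\
\text{for }1\le f\le k-2.
\end{gathered}
\end{equation}

\begin{lemma}\label{L:Flat}
W.h.p.\ the following holds for every wall, where $g$ is its gap and $H$ its difference of radii. If $|v|_\infty\le\delta$, then for almost every $\vartheta\in[0,1]$,
\[
\Big|\frac{\mathrm d}{\mathrm d\vartheta}H(X+\vartheta v)-\langle\nabla H(X),v\rangle\Big|<\frac g2.
\]
\end{lemma}
\begin{proof}
For a critical $s$-tuple $x$, let $\omega(x)$ be the supremum of $R(x+v)-R(x)-\langle\nabla R(x),v\rangle$ over $|v|_\infty\le2\delta$. This remainder is nonnegative and convex in $v$. Hence the left side above is at most $\omega(X_I)+\omega(X_J)$. For the same reason, $\omega(x)$ is at most the sum of $R(x+v)+R(x-v)-2R(x)$ over the corners $v$ of $[-2\delta,2\delta]^{ds}$.

Integrate these nonnegative second differences against a smooth cutoff and move the differences onto the cutoff. This gives $\int_{M^s}\omega\le C\delta^2$. Conditioning on $X_I$ and using \eqref{E:Dens} for $X_J$, we find that $\{I,J\}$ is a wall with $g\le4\omega(X_I)$ with probability at most $C\delta^2$. Finally, $r^k\delta^2\to0$.
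\end{proof}

\subsection{Propagation of displacements}
Call $v\in(\R^d)^r$ \emph{admissible} if
\[
X+v\in\cC(X),\qquad|v|_\infty\le r^{-1/(2d)},\qquad\sum_i\langle v_i,\xi(X_i)\rangle=0\quad\text{for all }\xi\in\fs.
\]
W.h.p.\ every $y\in\cC(X)$ is similar to $X+v$ for an admissible $v$. To see this, note that by (D3), w.h.p.\ the cloud is $\epsilon$-dense in $M$ with $\epsilon=C(\log r/r)^{1/d}$ and its empirical covariance matrix is bounded below. By Theorem~\ref{X:AC} we may assume $|y-X|_\infty\le C\epsilon$. A similarity $S$ that minimises $|y-SX|_2$ is then within $C\epsilon$ of the identity. The first order condition shows that $v=S^{-1}y-X$ is admissible.

Let $D$ be the union of all closed balls of radius $\epsilon_0$ contained in $M$. We choose $\epsilon_0$ so small that $D$ contains a largest ball of $M$ and every point of $M$ is closer to $D$ than the inradius of $M$. For $K\in\{D,M\}$ put
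\[
b_K(T)=r^{-1}\#\{i:X_i\in K,\ \|v_i\|\ge T\}.
\]

\begin{proposition}\label{P:Prop}
There is $A_0>3$ with the following property. Let either $K=M$ and $A=A_0$, or $K=D$ and $A>3$. There are constants $c,C,C_1$ such that, for any sequence $t_r\to\infty$, w.h.p.
\begin{equation}\label{E:Rec}
b_K(T)\le C\Big(b^2+\frac bt\log\frac{et}b+e^{-ct}\Big),\qquad b=b_D(T/A),
\end{equation}
for all admissible $v$, all integers $t\in[t_r,r^{1/4}]$ and all $T\ge C_1th$. The middle term is read as $0$ if $b=0$.
\end{proposition}
\begin{proof}
\step{Step 1: charts.} Let $x_0\in K$ and let $u_0$ be a unit vector. Choose $p_1,p_2\in D^\circ$, closer to $x_0$ than the inradius of $M$, such that the vectors $x_0-p_j$ are linearly independent and not orthogonal to $u_0$. If $x_0\in D$, both can be chosen arbitrarily close in direction to $\pm u_0$, because $x_0$ lies in a ball contained in $D$.

Take a thin needle with apex $x_0$ and base centre $p_j$, together with a congruent copy in $D^\circ$. This gives $z^j\in(D^\circ)^{k-1}$ such that $(x_0,z^j)\in\Sigma_0$ has distinct entries. There are signs $\varsigma_j$ and $\gamma>0$ such that, at $(x_0,z^j)$ and $u=u_0$,
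\begin{equation}\label{E:Push}
\varsigma_j\langle\nabla_1H,u\rangle+A^{-1}\sum_{a\ge2}\|\nabla_aH\|<-\gamma.
\end{equation}
For $K=D$ this holds because the left side can be made arbitrarily close to $-\frac12+\frac3{2A}$. For $K=M$ it holds once $A$ is large.

Choose a product $Z^j\subset D^{k-1}$ of small disjoint balls around $z^j$. Then choose a smaller ball $V$ around $x_0$ and a neighbourhood $W$ of $u_0$. We can arrange the following for all small $\eta>0$.
\begin{itemize}
\item[(i)] On a neighbourhood of the closure of $V\times Z^j$ in $\cU$, all partial gradients of $H$ are nearly constant, and \eqref{E:Push} holds for $u\in W$.
\item[(ii)] For $x\in V$, the set $\{z\in Z^j:0<\varsigma_jH(x,z)\le\eta\}$ has measure between $c\eta$ and $C\eta$.
\item[(iii)] For $z\in Z^1$ and $z'\in Z^2$, we have $\lambda\{x\in V:|H(x,z)|,|H(x,z')|\le\eta\}\le C\eta^2$.
\end{itemize}
For (iii), note that $(H(\cdot,z),H(\cdot,z'))$ is uniformly bi-Lipschitz on the sections of $V$ parallel to the span of $x_0-p_1$ and $x_0-p_2$.

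Finitely many sets $V\times W$ cover $K\times\mathbb S^{d-1}$, and this fixes $A_0$. It suffices to count, for one chart, the indices $i\in\Lambda$ with $X_i\in V$, $\|v_i\|\ge T$ and $v_i/\|v_i\|\in W$. We call them \emph{displaced}.

\step{Step 2: most points lie in many disjoint near-ties.} A \emph{$j$-petal} of $x\in V$ is a tuple $\bi$ of indices from $\Lambda'$ with $X_\bi\in Z^j$ and $0<\varsigma_jH(x,X_\bi)\le th$. Condition on $X_i=x$ and let $Y$ be the number of $j$-petals in the thinned sample. By (ii), $\E Y$ is of order $t$.

Distinct petals have distinct index sets, because the balls are disjoint. By (i), the expected number of intersecting pairs of distinct petals is therefore at most $Cr^{2k-3}(th)^2=Ct^2/r$. In particular $\operatorname{Var}Y\le Ct$. For large $t$ there are thus at least $\E Y/2$ disjoint petals with probability at least $1/2$.

Theorem~\ref{X:Tal} applies to the maximal number of disjoint petals. Hence, except with probability $Ce^{-2ct}$, the point $x$ has at least $c_1t$ disjoint $j$-petals for each $j$. We then call it \emph{rich}. By Markov's inequality and summation over $t\ge t_r$, w.h.p.\ for each $t$ at most $re^{-ct}$ of the points $X_i\in V$, $i\in\Lambda$, are not rich.

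\step{Step 3: a uniform count.} For $\emptyset\ne B'\subseteq\Lambda'$, let $U(B')$ be the set of $x\in V$ which have both a $1$-petal and a $2$-petal meeting $B'$. By (iii),
\[
\lambda(U(B'))\le C(|B'|r^{k-2})^2(th)^2=C(|B'|t/r)^2.
\]
Apply (D2) and take a union bound over $B'$ and $t$. W.h.p., for all of them,
\begin{equation}\label{E:Count}
\#\{i\in\Lambda:X_i\in U(B')\}\le Cr(|B'|t/r)^2+4|B'|\log(er/|B'|).
\end{equation}

\step{Step 4: subsampling.} Let $B=\{l\in\Lambda':X_l\in D,\ \|v_l\|\ge T/A\}$, so that $|B|\le br$. Every petal of a displaced point meets $B$. Otherwise \eqref{E:Push} gives $\varsigma_jH\le th-\gamma T<0$ at $X+v$, provided $C_1>1/\gamma$, and the order has changed.

If there is a rich displaced point, then $|B|\ge c_1t$. Draw $\lceil2|B|/(c_1t)\rceil\le Cbr/t$ elements of $B$ uniformly with replacement, and call the resulting set $B'$. A given rich displaced point lies in $U(B')$ with probability at least $1-2e^{-2}>1/2$. So some choice of $B'$ captures half of these points. Now \eqref{E:Count} and Step 2 give \eqref{E:Rec}.
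\end{proof}

\subsection{The mean square radius}
\begin{proposition}\label{P:L2}
The supremum of $|v|_2$ over all admissible $v$ is $O_\p(h)$.
\end{proposition}
\begin{proof}
Suppose not. Then there are integers $t_r\to\infty$ with $t_r\le\log r$ such that, along a subsequence and with probability at least $c_2>0$, some admissible $v$ has $\Delta:=|v|_2>t_r^2h$. Put $\eta=t_rh$, so that $\eta/\Delta\to0$. We will show that $v/\Delta$ has a limit which is both a nonzero element of $\fs$ and orthogonal to $\fs$.

\step{Step 1: choice of realisations.} Let $\Sigma$ consist of the points of $\Sigma_0\cap(M^\circ)^k$ with distinct entries. Let $\mu$ be surface measure on $\Sigma$ divided by $\|\nabla H\|$. Separating the first entry $x$ from the others, write $\mu=\mathrm dx\,\mu_x(\mathrm dz)$.

Fix a countable family of continuous functions $\chi\ge0$, each supported in a product of $k$ disjoint closed balls inside $\cU\cap(M^\circ)^k$. We choose it so that the sets $\{\chi>0\}$ contain a neighbourhood base at each point of $\Sigma$. For such a $\chi$, a sign $\varsigma$ and a product $E=E_2\times\dots\times E_k$ of subsets of $\Lambda'$, put
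\[
\Psi(x,z)=\eta^{-1}\chi(x,z)\mathbf 1\{0<\varsigma H(x,z)\le\eta\},\qquad F_E(x)=r^{1-k}\sum_{\bi\in E}\Psi(x,X_\bi).
\]
Then
\begin{equation}\label{E:Square}
\|F_E\|_{L^2}^2=r^{2-2k}\sum_{\bi,\bi'\in E}\int\Psi(x,X_\bi)\Psi(x,X_{\bi'})\diff x.
\end{equation}
For the full product $E=(\Lambda')^{k-1}$, let $\Gamma_r$ be the part of this sum in which $\bi$ and $\bi'$ intersect. Equal tuples contribute $O(1/t_r)$ to its mean and the others $O(1/r)$. So $\Gamma_r\le t_r^{-1/2}$ w.h.p.

Let $\psi_\zeta(x,z,z')\in[0,1]$ be continuous, equal to $1$ where $\|\nabla_1H(x,z)\wedge\nabla_1H(x,z')\|\le\zeta$, and equal to $0$ where this norm exceeds $2\zeta$. Let $\Theta_r(\zeta)$ be the part of the full sum over disjoint tuples, with $\psi_\zeta$ inserted in the integral. By (D1) and the coarea formula,
\[
\limsup_r\E\,\Theta_r(\zeta)\le C\iiint\psi_\zeta(x,z,z')\chi(x,z)\chi(x,z')\,\mu_x(\mathrm dz)\mu_x(\mathrm dz')\diff x.
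\]
The measure $\mu_x$ is the restriction of a locally finite measure that is invariant under rotations about $x$. Thus the direction of $\nabla_1H$ has no atoms under $\mu_x$, and the right side tends to $0$ with $\zeta$.

Put $p=t_r^{-1/(4k)}$. There are only $e^{o(r)}$ products $E'$ whose factors have size at most $2pr$. For a fixed box $Q$, (D2) shows that w.h.p.\ all of them satisfy
\begin{equation}\label{E:Unif}
r^{-1}\#\{i\in\Lambda:X_i\in Q,\ F_{E'}(X_i)=0\}\le2C_0\lambda(Q\cap\{F_{E'}=0\})+o(1).
\end{equation}

We now use Markov's inequality, with exceptional probabilities summing to less than $c_2$, and a diagonal argument. They give a deterministic sequence of realisations $(X,v)$ with $\Delta>t_r^2h$ and the following properties, for every $\chi$, $\varsigma$, rational box $Q$ and order of the halves:
\begin{itemize}
\item eventually, \eqref{E:Rec} holds for $K=M$, \eqref{E:Unif} holds, and $\Gamma_r\le t_r^{-1/2}$;
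\item $\inf_\zeta\limsup_r\Theta_r(\zeta)=0$;
\item weak limits of $r^{-1}\sum_{i\in\Lambda}\delta_{X_i}$ have densities bounded above and below on $M$.
\end{itemize}
The last property follows from Assumption~\ref{A} and the law of large numbers for bounded martingale differences. The rest of the proof is deterministic.

\step{Step 2: transference.} Let $E_1\subseteq\Lambda$ and $E_2,\dots,E_k\subseteq\Lambda'$, and suppose that $r^{-1}\sum_{i\in E_a}\delta_{X_i}$ converges weakly to $g_a(x)\diff x$ for each $a$. We claim:
\begin{equation}\label{E:Transfer}
\text{if }F_E(X_i)=0\text{ for all }i\in E_1,\text{ then }\int\chi(x)\prod_{a=1}^kg_a(x_a)\,\mu(\mathrm dx)=0.
\end{equation}
Put $F(x)=\int\chi(x,z)\prod_{a\ge2}g_a(z_a)\,\mu_x(\mathrm dz)$. Since $\nabla_1H\ne0$, the integral of $\Psi(\cdot,z)$ against a continuous function converges uniformly in $z$ to a continuous limit. Hence $F_E\to F$ when tested against continuous functions.

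Split \eqref{E:Square} with the weights $\psi_\zeta$ and $1-\psi_\zeta$. The first part is at most $\Gamma_r+\Theta_r(\zeta)$. On the support of the second, $x\mapsto(H(x,z),H(x,z'))$ is a submersion. So its $x$-integral also converges uniformly to a continuous function of $(z,z')$. By the coarea formula, the second part converges to the triple integral defining $\|F\|_{L^2}^2$, with the extra weight $1-\psi_\zeta\le1$. It follows that $\limsup\|F_E\|_{L^2}\le\|F\|_{L^2}$, and so $F_E\to F$ in $L^2$.

Now retain each index of $\Lambda'$ independently with probability $p$, which turns $E$ into a smaller product $E'$. The mean of $\|p^{1-k}F_{E'}-F_E\|^2_{L^2}$ is at most $p^{1-k}\Gamma_r\to0$. So we can choose $E'$, with factors of size at most $2pr$, such that $p^{1-k}F_{E'}\to F$ in $L^2$. As $F_{E'}(X_i)=0$ for $i\in E_1$, \eqref{E:Unif} gives $\int_Qg_1\le2C_0\lambda(Q\cap\{F=0\})$ for all rational boxes $Q$. Thus $g_1F=0$ almost everywhere, which is \eqref{E:Transfer}.

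\step{Step 3: passage to the limit.} Put $w_i=v_i/\Delta$. For $1\le L\le r^k$ apply \eqref{E:Rec} with $T=A_0L\Delta$ and $t=\max\{t_r,\lceil L^{1/(8k)}\rceil\}$. Chebyshev's inequality gives $b\le L^{-2}$, so
\[
b_M(A_0L\Delta)\le CL^{-2-1/(9k)}.
\]
For $L>r^k$ the left side vanishes. Hence the $\|w_i\|^2$ are uniformly integrable under the empirical measures. Along a subsequence, $r^{-1}\sum_{i\in\Lambda}\delta_{(X_i,w_i)}$ converges to a measure $\nu$, and the corresponding sum over $\Lambda'$ converges to $\nu'$. These satisfy
\begin{equation}\label{E:Norm}
\int\|w\|^2\diff(\nu+\nu')=1,\qquad\int\langle w,\xi(x)\rangle\diff(\nu+\nu')=0\quad(\xi\in\fs).
\end{equation}
Let $\nu_x,\nu'_x$ be the conditional laws of $w$ given $x$. We claim that for $\mu$-almost every $(x_1,\dots,x_k)$,
\begin{equation}\label{E:Lin}
\sum_{a=1}^k\langle\nabla_aH,w_a\rangle=0\qquad\text{almost surely under }\nu_{x_1}\otimes\nu'_{x_2}\otimes\dots\otimes\nu'_{x_k}.
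\end{equation}
If not, there are $\chi$, $\varsigma$, $\gamma>0$ and balls $W_1,\dots,W_k$, with boundaries that are null for the limit measures, with two properties. First, $\varsigma\langle\nabla H,w\rangle\le-\gamma$ on $\operatorname{supp}\chi\times\prod_aW_a$. Second, the integral in \eqref{E:Transfer} is positive for the sets $E_a=\{i:w_i\in W_a\}$, taken in the appropriate halves. A tuple in $\prod_aE_a$ with $\Psi>0$ would have $\varsigma H>0$ at $X$, but $\varsigma H\le\eta-\gamma\Delta+C\Delta^2<0$ at $X+v$. So there is no such tuple, which contradicts \eqref{E:Transfer}.

\step{Step 4: solving the limit equation.} Under $\mu$, the two simplices are conditionally independent given their common radius. Two independent variables that agree almost surely are constant. Hence \eqref{E:Lin} yields a function $G$ such that, for almost every critical $x\in(M^\circ)^s$,
\[
\sum_{a=1}^s\langle\nabla_aR(x),w_a\rangle=G(R(x))\qquad\text{almost surely under }\textstyle\bigotimes_a\nu'_{x_a}.
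\]
By independence, each summand is almost surely constant. As the other vertices vary, $\nabla_aR$ takes a dense set of directions. Therefore $\nu'_x$ is a point mass at some $\xi(x)$, with $\xi\in L^2$.

By translation invariance, a mollification $\xi_\epsilon$ of $\xi$ satisfies the same identity away from $\partial M$. By continuity, $\sum_a\langle\nabla_aR(x),\xi_\epsilon(x_a)\rangle$ then depends only on $R(x)$. Shrink a critical tuple with unit normals $n_a$ to its circumcentre $z$ and use \eqref{E:Grad}. We find that $\sum_a\beta_a\langle n_a,\nabla\xi_\epsilon(z)n_a\rangle$ depends neither on $z$ nor on the shape of the tuple. Thin needles show that $\langle u,\nabla\xi_\epsilon(z)u\rangle$ is one constant for all $z$ and all unit vectors $u$. After subtracting a dilation, $\xi_\epsilon$ thus has vanishing symmetric gradient. So $\xi_\epsilon\in\fs$, and hence $\xi\in\fs$.

Fields in $\fs$ satisfy \eqref{E:Lin} identically on $\Sigma$. Subtracting gives $\langle\nabla_1H,w_1-\xi(x_1)\rangle=0$, so $\nu_x$ is also the point mass at $\xi(x)$. For this $\xi$ the two integrals in \eqref{E:Norm} are equal, a contradiction.
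\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:L2}]
By \eqref{E:Frag}, $\p(\rho(X)<t)\le Cr^kt$. Conversely, fix a chart from the proof of Proposition~\ref{P:Prop} and a large $L$. Let $Y$ count the $k$-tuples of the thinned sample in $V\times Z^1$ with $0<\varsigma_1H\le Lr^{-k}$. As in Step 2 of that proof, $\E Y$ is of order $L$ and $\operatorname{Var}Y\le CL+CL^2/r$. If $Y>0$, then $\rho(X)\le CLr^{-k}$. This proves the first assertion.

The upper bound for $\sigma_2$ is Proposition~\ref{P:L2}. For the lower bound let $\epsilon>0$. By \eqref{E:Frag} and Markov's inequality, with probability at least $1-C\epsilon$, at least half of the indices lie in no $\epsilon h$-fragile $k$-tuple. Move each of these points by $\pm\epsilon h$ along a fixed unit vector. The resulting cloud $X+v$ lies in $\cC(X)$ for every choice of signs.

The affine fields evaluated at $X$ form a space of dimension at most $d(d+1)$. Averaging over the signs shows that, for some choice, $v$ has $|\cdot|_2$-distance at least $\epsilon h/2$ from this space. If $S$ has ratio $a\ge1/2$, then
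\[
|S(X+v)-X|_2=a\,|v-(S^{-1}X-X)|_2\ge\epsilon h/4.
\]
If $a<1/2$, comparing empirical standard deviations gives $|S(X+v)-X|_2\ge c$.
\end{proof}

\subsection{The outer radius}
\begin{proof}[Proof of Theorem~\ref{T:Sup}, upper bound]
Fix $A>3$. By Proposition~\ref{P:L2}, w.h.p.\ all admissible $v$ satisfy $|v|_2\le h\log r$. Put $T_j=A^jh\log^3r$ and $b_j=b_D(T_j)$, so that $b_j\le A^{-2j}\log^{-4}r$. Let $m=\lceil\sqrt{2\log r/\log A}\rceil$.

For $j<m$ apply \eqref{E:Rec} with $T=T_{j+1}$ and $t=\lfloor T/(C_1h)\rfloor$. If $b_j>0$, then $b_j\ge1/r$, and so
\[
b_{j+1}\le Cb_j\big(A^{-2j}\log^{-4}r+A^{-j}\log^{-2}r+r^{-1}\big)\le A^{-(j+1)}b_j.
\]
If $b_j=0$, then $b_{j+1}=0$. Hence $b_m\le A^{-m(m+1)/2}<1/r$, that is, $b_m=0$. One more application of \eqref{E:Rec}, now with $K=M$, gives $b_M(A_0T_m)=0$. So w.h.p.\ all admissible $v$ satisfy
\begin{equation}\label{E:Upper}
|v|_\infty\le Ch\log^3r\,\exp\big(\sqrt{2\log A\,\log r}\big).
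\end{equation}
Since $A>3$ is arbitrary, the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Sup}, lower bound]
Fix $\epsilon\in(0,1)$ and an integer $L\ge\max\{1/\epsilon,1/\theta\}$, with $\theta$ from Lemma~\ref{L:Small}(b). Put
\[
\ell=\big\lfloor\sqrt{2(1-\epsilon)\log r/\log3}\big\rfloor,\qquad\tau_m=3^{\ell-m}h\quad(m\ge0).
\]
Then $\tau_0\le\delta$, and
\begin{equation}\label{E:Prod}
\prod_{m\ge0}\max\{1,\tau_m/h\}=r^{1-\epsilon+o(1)},\qquad(\log r)^{C\ell}=r^{o(1)}.
\end{equation}

A \emph{block} is a $k$-set $e\subset[r]$ that carries a wall with gap at most $\tau_0$. It is \emph{double} if it carries more than one such wall, and $g(e)$ denotes its least gap. A \emph{walk} of length $m\ge0$ from a root $o$ is a sequence $o=i_0,e_1,i_1,\dots,e_m,i_m$ of indices and blocks with
\[
i_{l-1},i_l\in e_l,\qquad i_{l-1}\ne i_l,\qquad e_{l+1}\ne e_l,\qquad g(e_l)\le\tau_{l-1}.
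\]
It is a \emph{path} if each $e_l$ meets the earlier blocks only in $i_{l-1}$. We will send displacements along all walks from a suitable root. Steps 1 to 3 show that these walks overlap very little.

\step{Step 1: avoiding exceptional indices.} Let $Y$ be the number of blocks that contain a given index and have $g(e)\le\tau_m$. Put $n=\lceil\log r\rceil$. Expand $\E Y^n$ and reveal the $n$ blocks one at a time. A block with $k-1$ new indices contributes a factor $C\tau_m/h$. By \eqref{E:Gain}, all other possibilities, including blocks with no new index, contribute at most $C(kn)^k$. Markov's inequality shows that w.h.p.\ $Y\le C(\tau_m/h+\log^kr)$ for all indices and all $m\le3\ell$. By \eqref{E:Prod}, at most $r^{1-\epsilon+o(1)}$ walks of length at most $3\ell$ then start or end at any given index.

Call an index \emph{exceptional} if it lies in a $\delta$-fragile $(k-1)$-tuple, or in a block that shares at least two indices with another block. By \eqref{E:Frag} and \eqref{E:Gain}, the expected number of exceptional indices is at most
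\[
Cr^{k-1}\delta+r^k\tau_0\,r^{-1+o(1)}=r^{o(1)}.
\]
So w.h.p.\ all but $o(r)$ roots are \emph{safe}, meaning that no walk of length at most $3\ell$ from them ends at an exceptional index. The blocks on such walks from a safe root form a \emph{linear} family: any two of them share at most one index.

\step{Step 2: ordering the blocks.} Call a family of $k$-sets \emph{orderable} if it can be listed so that each member shares at most three indices with the union of its predecessors. Each member then has at least three new indices. By Lemma~\ref{L:Small}(a), the probability that every member $e$ is a block with $g(e)\le\tau(e)$ is at most $\prod_eC\tau(e)$.

We claim that w.h.p.\ every linear family of at most $\log r$ blocks is orderable. Take a minimal counterexample, with $m+1$ members. Each member shares at least four indices with the others, so $m\ge4$ by linearity. Remove a member with the least number $u\ge4$ of shared indices. The remaining family is orderable. Dividing each index equally among the members that contain it, we see that this family covers at most
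\[
m(k-u/2)+u/2\le m(k-2)+2
\]
indices. The expected number of such orderable families of blocks is at most
\[
r^{m(k-2)+2}(km)^{km}(C\tau_0)^m=r^{2-m+o(m)}.
\]
The sum over $4\le m\le\log r$ tends to zero, which proves the claim.

\step{Step 3: few walks end at the same index.} The incidence graph of a connected family of $n$ blocks on $n'$ indices has cycle rank $\kappa=(k-1)n-n'+1$. Fix a root and $a\le L+1$. Consider $a$-tuples of walks of length at most $3\ell$ whose blocks form an orderable family of cycle rank $\kappa$. There are $(C\ell)^{C\ell}$ combinatorial patterns, and each has at most $r^{n'-1}=h^{-n}r^{-\kappa}$ labellings. Give each block the threshold of its first occurrence. By Step 2 and \eqref{E:Prod}, the expected number of these tuples is at most
\begin{equation}\label{E:Rank}
r^{a(1-\epsilon)-\kappa+o(1)}.
\end{equation}
This is $o(1)$ when summed over $\kappa\ge1$ with $a=1$, and also when summed over $\kappa\ge L$ with $a\le L+1$.

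The expected number of paths of length $3\ell$ from the root is at most $\prod_{m<3\ell}C3^{\ell-m}=o(1)$. By Lemma~\ref{L:Small}(b), a double block on a path contributes a factor $Cr^{k-1}\tau_0^{1+\theta}\le r^{-\theta}$. So the expected number of paths of length at most $3\ell$ with at least $L$ double blocks is at most $r^{1-\epsilon-L\theta+o(1)}=o(1)$.

These estimates are uniform in the root. Thus w.h.p.\ there is a safe root $o$ for which none of the objects just counted exists. For this root:
\begin{itemize}
\item[(a)] every walk is a path, has length less than $3\ell$, and contains fewer than $L$ double blocks;
\item[(b)] at most $2^L$ walks end at any given index.
\end{itemize}
For (a), note that a walk whose blocks have an acyclic incidence graph is a path. For (b), consider the paths ending at $i$ and select them one at a time, each using a new block. Every path after the first raises the cycle rank. If the union of all these paths had cycle rank at least $L$, then so would the union of at most $L+1$ of them, which we excluded by \eqref{E:Rank}. So the rank is less than $L$. Two paths with the same ends differ by an element of the cycle space over $\mathbb F_2$, and (b) follows.

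\step{Step 4: the displacement.} We attach a vector $u_\pi$ to each walk $\pi$ from $o$. The trivial walk gets any vector of length $6^{-L}\tau_0/4$. Suppose that $\pi$ ends at $i$ and can be extended by the block $e$, and let $j\in e\setminus\{i\}$. If $e$ is double, put $u_{(\pi,e,j)}=u_\pi$. Otherwise let $H$ belong to the unique wall on $e$ with gap at most $\tau_0$, and put
\[
u_{(\pi,e,j)}=-\frac{\langle\nabla_iH,u_\pi\rangle}{2-\|\nabla_iH\|}\,\frac{\nabla_jH}{\|\nabla_jH\|}.
\]
By \eqref{E:Grad}, this vector has length at most $\|u_\pi\|/3$. In both cases \eqref{E:Grad} gives
\begin{equation}\label{E:Cancel}
\langle\nabla_iH,u_\pi\rangle+\sum_{j\in e\setminus\{i\}}\langle\nabla_jH,u_{(\pi,e,j)}\rangle=0
\end{equation}
for every wall on $e$ with gap at most $\tau_0$. By (a), a walk of length $m$ satisfies $\|u_\pi\|\le2^{-L}\tau_m/4$. Let $v_i$ be the sum of $u_\pi$ over all walks ending at $i$. Then $\|v_o\|=6^{-L}\tau_0/4$ by (a), and $|v|_\infty\le\tau_0/4$ by (b).

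Consider any wall, with index set $e$ and gap $g$. If $g>\tau_0$, then $|\langle\nabla H,v\rangle|\le2|v|_\infty\le g/2$. If $g\le\tau_0$, group each walk that can be extended by $e$ with its $k-1$ extensions. Each group contributes zero to $\langle\nabla H,v\rangle$ by \eqref{E:Cancel}. Any other walk ending in $e$ has a length $m$ with $\tau_m<g(e)\le g$. So (b) again gives $|\langle\nabla H,v\rangle|\le g/2$.

By Lemma~\ref{L:Flat}, the comparison at every wall is preserved. No exceptional index moves, so all comparisons among at most $k-1$ points are preserved too. By \eqref{E:Red}, $X+v\in\cC(X)$.

\step{Step 5: similarities.} Fix $d+1$ small balls in $M$ around affinely independent points. W.h.p.\ each contains at least $cr$ points of $X$. Only $o(r)$ points have moved, so each ball contains an unmoved point. If $|S(X+v)-X|_\infty=\Delta$, then the affine map $S$ displaces these $d+1$ points by at most $\Delta$. It therefore displaces $X_o+v_o$ by at most $C\Delta$, and so $\|v_o\|\le(C+1)\Delta$. We conclude that $\sigma_\infty(X)\ge c3^\ell h$ w.h.p. Since $\epsilon$ is arbitrary, the lower bound follows.
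\end{proof}

\subsection{Straight-line deformations}
\begin{proof}[Proof of Theorem~\ref{T:Iso}]
By \eqref{E:Upper} with $A=4$, w.h.p.\ every $y\in\cC(X)$ is similar to some $X+v$ with $|v|_\infty\le\delta$. We check the two conditions of \eqref{E:Red} along the segment $X+\vartheta v$.

\step{Step 1: walls.} Suppose that $H(X+\vartheta v)$ vanishes for some $\vartheta\in[0,1]$ and some wall with gap $g$. Lemma~\ref{L:Flat} gives $|\langle\nabla H,v\rangle|>g/2$, and then shows that this function of $\vartheta$ is strictly monotone. Its signs at $0$ and $1$ differ, contrary to $X+v\in\cC(X)$.

\step{Step 2: at most one crossing.} Let $P=P_{k-1}$, a polynomial in $N=d(k-1)$ variables. Suppose that $\vartheta\mapsto P(X_\bi+\vartheta v_\bi)$ has two roots in $[0,1]$, counted with multiplicity. Then $\bi$ is $\delta$-fragile, and $|P(X_\bi)|\le C\delta^2$ by Rolle's theorem. We bound the measure of the points with these two properties.

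Those with $\|\nabla P\|\ge\delta^{1/2}$ lie within $C\delta^{3/2}$ of $\{P=0\}$, so they have measure at most $C\delta^{3/2}$. By \L ojasiewicz's inequality, the others lie within $\zeta=\delta^c$ of $\{P=0,\nabla P=0\}$, for some $c\in(0,1/2)$. This set has codimension at least two because $P$ is square-free. By Theorem~\ref{X:SA}(a), the part of its $\zeta$-neighbourhood in $M^{k-1}$ is covered by $C\zeta^{2-N}$ balls of radius $\zeta$. By the same theorem, the $\delta$-fragile points in each ball have measure at most $C\delta\zeta^{N-1}$.

The total measure is thus at most $C\delta^{1+c}$, and $r^{k-1}\delta^{1+c}\to0$. So w.h.p., for all $\bi$ and all $|v|_\infty\le\delta$, there is at most one root and it is simple.

\step{Step 3: the crossing point.} It remains to consider a simple root in $(0,1)$, attained at a configuration $x^*$ of $k-1$ points. Near $x^*$ the zero set of $P$ is a smooth hypersurface which the segment crosses. Both ends of the segment have the order of $X_\bi$, and hence so do both sides of the hypersurface.

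If $x^*$ had a different order, some $R(x_I)-R(x_J)$ would vanish at $x^*$ and be positive on a dense subset of a neighbourhood. The common radius at $x^*$ is positive, since w.h.p.\ all points of $X$ are more than $2\delta$ apart. There are two cases.

Suppose that some $x^*_j$ with $j\in J\setminus I$ lies on the boundary of the smallest ball of $x_J^*$. Push it radially outwards. This enlarges the convex hull beyond that ball, so $R(x_J)$ increases strictly while $R(x_I)$ is unchanged. The difference becomes negative, a contradiction.

Otherwise the smallest ball of $x^*_J$ is that of $x^*_{I\cap J}$. By uniqueness it is also that of $x^*_I$. Pull the points indexed by $I\setminus J$ slightly towards its centre. Then $R(x_I)=R(x_{I\cap J})=R(x_J)$ on a neighbourhood of the new configuration, again a contradiction.
\end{proof}

\appendix
\section{External results}
\begin{theorem}[Theorem 3 in Arias-Castro \cite{AC}]\label{X:AC}
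Let $U\subset\R^d$ be bounded, open and connected, and let $x_1,\dots,x_r\in U$ be $\epsilon$-dense in $U$. Let $y\in(\R^d)^r$ be nonconstant, and suppose that $\|x_i-x_j\|<\|x_l-x_m\|$ implies $\|y_i-y_j\|\le\|y_l-y_m\|$. Then there is a similarity $S$ with $|y-Sx|_\infty\le C\epsilon\diam\{y_1,\dots,y_r\}$, where $C$ depends only on $d$ and $U$.
\end{theorem}

\begin{theorem}[Facts from real algebraic geometry]\label{X:SA}\leavevmode
\begin{itemize}
\item[(a)] \emph{(Wongkew \cite{Won}.)} Let $V\subset\R^N$ be an algebraic set of codimension at least $m$. For every ball $B$ of radius $\zeta$ and all $t\le\zeta$, the points of $B$ within distance $t$ of $V$ have measure at most $Ct^m\zeta^{N-m}$. The constant depends only on $N$ and the degrees of the defining polynomials.
\item[(b)] If $G\ge0$ is semialgebraic and almost everywhere positive on a bounded semialgebraic set, then $\lambda\{G\le t\}\le Ct^\theta$ for some $C,\theta>0$ and all $t\le1$.
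\item[(c)] \emph{(Pollack and Roy \cite{PR}.)} A family of $m\ge N$ polynomials of degree at most $D$ in $N$ variables has at most $(CDm/N)^N$ sign vectors in $\{-1,0,1\}^m$, with an absolute constant $C$.
\end{itemize}
\end{theorem}
Part (b) follows from (a) and \L ojasiewicz's inequality \cite[Section 2.6]{BCR}, which bounds $G$ below by a constant times a power of the distance to an algebraic hypersurface.

\begin{theorem}[Talagrand's inequality; Theorem 7.7.1 in \cite{AS}]\label{X:Tal}
Let $Y$ be a function of independent variables which changes by at most one when one variable is changed. Suppose that, for each integer $b\ge1$, the event $Y\ge b$ is always certified by the values of at most $\kappa b$ variables. Then $\p(Y\le b/2)\,\p(Y\ge b)\le\exp(-b/(16\kappa))$.
\end{theorem}

\end{document}
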